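# The Error Floor of Cosine-Gated Training Schemes in Distributed Learning with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the practical variant of PC-ASGD, each agent uses a cosine test to decide whether to extrapolate the stale weights of its neighbors or to drop them. The available guarantees leave an error that does not shrink with the step size. We show that this error floor is real even when all $N$ agents share one objective, and we find its worst-case order for long delays. For bounded, unbiased stochastic gradients with variance at most $\sigma^2$, delay $\tau$, and connected reliable links, every switching rule has a floor of at most $3N\tau\sigma^2$ in squared gradient norm. For $N\ge4$ and $\tau\ge CN^3$, the test as printed attains this order on a suitable network. The example is one-dimensional and convex, its noise is i.i.d. in time, and the loss diverges with probability tending to one as the step size tends to zero. Reversing the test so that it favors descent leaves a worst-case floor of order $\tau\sigma^2$ on three agents, for large $\tau$ and noise whose law may depend on the past. Running either test only occasionally removes the floor.

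**Index Terms.** Distributed learning; asynchronous SGD; gradient prediction; lower bound; time delay

## I. Introduction

When training is spread over distant sites, some models reach their recipients many iterations late. The recipient can try to bring such a model up to date, or it can ignore it. The PC-ASGD algorithm of Wang et al. [1] offers both options, called the *predicting step* and the *clipping step*. In its practical variant,ar each agent chooses between them at every iteration by comparing their angles with its own stochastic gradient.

The nonconvex guarantee in [1, Theorem 2] gives convergence to a neighborhood whose radius contains terms independent of the step size. The authors argue that it covers the practical variant, since the test only sets a tradeoff parameter to 0 or 1. One might expect a finer analysis to remove these terms, at least when all agents have the same objective. We show that this is impossible, and we determine how small the terms can be made.

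**Related work.** The predicting step derives from the delay compensation of Zheng et al. [2]. Asynchronous SGD has no error floor on a common objective when the schedule is independent of the samples [3], [4], and nearly optimal time complexities are known for networks [5]. Merging weights based on freshness are studied in [6]. Cosine similarity has been used against delay [7] and against malicious clients [8].

The closest negative results concern nonlinear aggregation. Karimireddy et al. [9] show that median-type rules fail under skewed noise without any attacker. Koloskova et al. [10] determine the bias of gradient norm clipping. In both cases the bias is at most of order $\sigma$. Wu et al. [11] identify the loss of double stochasticity as a source of error in robust decentralized SGD. In our examples each candidate update is linear in the samples, up to a negligible term. Yet choosing between the candidates produces a bias that exceeds $\sigma$ by an unbounded factor.

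We borrow three ideas: the contraction argument for delayed averaging [12], the observation that noisy max-consensus drifts along extremal paths [13], and the use of rare large samples in lower bounds [14].

**Table I. Worst-case error floor for a common objective.**

| Switching rule | Floor | Conditions |
|---|---|---|
| Any rule | $\le 3N\tau\sigma^2$ | Assumptions 1–3 |
| Printed cosine test | $\Theta(N\tau\sigma^2)$ | $N\ge4$, $\tau\ge CN^3$; attained with i.i.d. noise |
| Reversed cosine test | $\Theta(\tau\sigma^2)$ | $N=3$, large $\tau$; attained with history-dependent noise |
| Fixed schedule, or a test every $\Theta(\eta^{-1/2})$ steps | $0$ | Assumptions 1–3; step size $\eta$ |

**Contributions.** (i) We bound the floor of every switching rule, and show that infrequent switching removes it. (ii) We construct an example in which the practical variant of [1] attains this bound up to an absolute constant, for $N\ge4$ and $\tau\ge CN^3$. Its worst-case error thus grows linearly with the number of agents and with the delay, although one agent training alone has no floor. (iii) We show that the linear growth in the delay survives reversing the test, if the noise may depend on the past.

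## II. Formulation and Preliminaries

There are $N$ agents on an undirected graph. Each edge is reliable or unreliable.

**Definition 1.** At step $t$, agent $i$ knows the current weights of the set $\mathcal R_i$, which consists of itself and its *reliable neighbors*. From its *unreliable neighbors* $\mathcal U_i$ it receives the weights and stochastic gradients of step $t-\tau$, where $\tau\ge2$.

All agents minimize the same $f:\mathbb R^d\to\mathbb R$ and start at the same point $x_0$. For $t<0$ we set $x^i_t=x_0$ and $g^i_t=0$.

**Assumption 1.** The function $f$ is $\gamma$-smooth and coercive.

**Assumption 2.** The matrices $W$ and $\tilde W$ are symmetric, nonnegative, doubly stochastic and positive definite. Off the diagonal, $W$ is positive exactly on the edges, and $\tilde W$ exactly on the reliable edges. The reliable edges form a connected graph.

**Assumption 3.** Agent $i$ draws $g^i_t=\nabla f(x^i_t)+\xi^i_t$ at step $t\ge0$. Conditionally on the past, the $\xi^i_t$ are independent across agents, have mean zero, and satisfy $\mathbb E\|\xi^i_t\|^2\le\sigma^2$. Moreover, $\|g^i_t\|\le G$ almost surely.

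These assumptions specialize those of [1], except that we state the variance per agent and read the moment conditions as conditional on the past.

## III. PC-ASGD with Local Gates

Fix a step size $\eta>0$ and $\lambda\in[0,1]$. Following [1], agent $i$ extrapolates an unreliable neighbor $k$ to

$$
\hat x^{ik}_t=x^k_{t-\tau}-\eta\tau g^k_{t-\tau}-\eta\lambda\, g^k_{t-\tau}\odot g^k_{t-\tau}\odot\sum_{r=0}^{\tau-1}\big(x^i_{t-\tau+r}-x^i_{t-\tau}\big).
\tag{1}
$$

We call the last term the *curvature term*. The two candidates are

$$
x^i_{\rm pre}=\sum_{j\in\mathcal R_i}w_{ij}x^j_t+\sum_{k\in\mathcal U_i}w_{ik}\hat x^{ik}_t-\eta g^i_t,
\qquad
x^i_{\rm cli}=\sum_{j\in\mathcal R_i}\tilde w_{ij}x^j_t-\eta g^i_t .
$$

The update is $x^i_{t+1}=\theta^i_t x^i_{\rm pre}+(1-\theta^i_t)x^i_{\rm cli}$. The *gate* $\theta^i_t\in[0,1]$ may depend on all samples up to and including step $t$.

**Definition 2.** The *printed test* [1, Algorithm 2] sets $\theta^i_t=1$ if

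$$
\cos\big(x^i_{\rm pre}-x^i_t,\;g^i_t\big)\ \ge\ \cos\big(x^i_{\rm cli}-x^i_t,\;g^i_t\big),
\tag{2}
$$

and $\theta^i_t=0$ otherwise. The *reversed test* uses $-g^i_t$ in place of $g^i_t$. A cosine involving the zero vector is taken to be 0.

We treat both because (2) favors ascent, whereas the explanation accompanying it in [1] speaks of descent.

**Definition 3.** The *error floor* of a switching rule on a network is

$$
\sup_{f,x_0,G}\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \sup_{\text{noise}}\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(x^1_t)\|^2,
$$

where the suprema are subject to Assumptions 1 and 3.

## IV. Convergence Analysis

All proofs are in the Appendix. We first show that the agents agree under any gates.

**Lemma 1 (Consensus).** Let Assumption 2 hold and let $\|g^i_t\|\le G$. There is a constant $K$, depending only on the network, $\tau$ and $G$, such that for $\eta\le1/(KG)$, any gates and all $t$,

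$$
\operatorname{diam}\{x^i_s:\ i\le N,\ t-\tau\le s\le t\}\le K\eta .
$$

In particular, the curvature term has norm at most $\tau G^2K\eta^2$.

Thus the compensated gradients are bounded, as [1] requires. The failures below are not failures of consensus: the agents move uphill together.

**Theorem 1.** Let Assumptions 1–3 hold. There are $K',\eta_0>0$, depending only on the network, $\tau,\gamma,\sigma$ and $G$, such that the following holds for $\eta\le\eta_0$ and $T\ge1/\eta$.

(a) For any gates and any agent $i$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^i_t)\|^2\le\frac{2(f(x_0)-\min f)}{\eta T}+3N\tau\sigma^2+K'\sqrt\eta .
$$

(b) Cut time into blocks of $L=(\tau+1)\lceil\eta^{-1/2}\rceil$ steps. If the gates of each block are determined by the history through its first step, then the term $3N\tau\sigma^2$ can be omitted.

**Remark 1.** Part (b) covers every schedule fixed in advance. It also covers either cosine test, if the test is run once per block and its answer is kept for that block.

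The main result is that part (a) is sharp for the practical variant.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $N\ge4$, $\tau\ge CN^3$ and $\sigma,\gamma>0$. There exist a network, a convex $f:\mathbb R\to\mathbb R$, a point $x_0$ and additive noise, all independent of $\eta$ and satisfying Assumptions 1–3, such that:

- each agent draws its noise i.i.d. from its own finitely supported law;
- under the printed test, with probability tending to 1 as $\eta\to0$, every agent satisfies

$$
|f'(x^i_t)|^2\ge cN\tau\sigma^2\quad\text{for all }t\ge0,
\qquad
\liminf_{t\to\infty}\frac{f(x^i_t)}{t}>0 .
$$

**Theorem 3.** There are absolute constants $c,\tau_0>0$ with the following property. Let $\tau\ge\tau_0$ and $\sigma,\gamma>0$. There exist a three-agent network, a convex $f:\mathbb R^2\to\mathbb R$, and $x_0,G,\eta_0$, satisfying Assumptions 1 and 2, such that the following holds. For every $\eta\le\eta_0$ and every $T$, there is history-dependent noise satisfying Assumption 3 for which the reversed test gives

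$$
\mathbb P\big(\|\nabla f(x^i_t)\|^2\ge c\tau\sigma^2\ \text{ for all } i \text{ and all } t\le T\big)\ge\tfrac12 .
$$

Together, the three theorems give Table I, with the worst case taken over networks.

**Remark 2.** These results do not contradict the inequality in [1, Theorem 2], whose radius does not vanish. They show that no improvement of it can have a vanishing radius and still cover the practical variant. For $\tau\ge CN^3$, guaranteeing squared gradient norm $\epsilon^2$ with the printed test on all networks requires $\sigma^2=O(\epsilon^2/(N\tau))$, however small the step size.

## V. Worst-Case Instances

The mechanism is simple. Formula (1) multiplies one sample by $\tau$. Among the $N\tau$ samples of a delay period, one may have size $\sigma\sqrt{N\tau}$. If the gates accept the resulting jump and reject the later pull back to stale weights, that sample determines the motion of the whole network. The work lies in making the cosine test do this.

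We measure gradients in units of $\sigma/\sqrt2$, so that $\sigma^2=2$. This rescaling affects only the constant in the curvature term. Let $h$ be the even Huber function with $h'(x)=\min\{\gamma x,m\}$ for $x\ge0$.

### A. The Printed Test

There are $n=2\lfloor N/4\rfloor$ *scouts*, arranged in pairs of *partners*. The other agents are *keepers*. Attach each keeper to one scout, so that every scout has between one and three keepers. The off-diagonal weights are as follows.

| Edge | Type | Weight in $\tilde W$ | Weight in $W$ |
|---|---|---|---|
| Scout and its keeper | reliable | $1/8$ | $\delta/8$ |
| Two keepers | reliable | $1/(8N)$ | $\delta/(8N)$ |
| Two partners | unreliable | $0$ | $1/8+1/(8n)$ |
| Two other scouts | unreliable | $0$ | $1/(8n)$ |

Here $\delta>0$ is small, depending only on $N$ and $\tau$. All diagonal entries exceed $1/2$, so Assumption 2 holds.

Set

$$
p=\frac1{n\tau},\qquad B=\sqrt{n\tau},\qquad m=10^{-8}B,\qquad f=h,\qquad x_0=\frac m\gamma+1 .
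$$

Keepers have no noise. A scout has noise

$$
\xi=\nu-B(\chi-p),
$$

where $\nu$ is a uniform sign and $\chi$ is an independent Bernoulli$(p)$ variable. This noise has mean zero and variance at most 2, and $\xi\le2$. When $\chi=0$ we have $|\xi|\le2$. We call $\chi=1$ a *rare sample*.

### B. The Reversed Test

Agents 1 and 2, the *ends*, share an unreliable edge of weight $1/4$. Each has a reliable edge of weight $\delta$ to agent 3, the *middle*, in both matrices. So $\tilde W$ is simply $W$ with the dropped weight moved to the diagonal, and the two candidates of the middle coincide.

For a small absolute constant $\vartheta$, set

$$
B=\sqrt\tau,\qquad m=\vartheta^4B,\qquad \delta=\vartheta^2/\tau,
$$

$$
f(y_1,y_2)=h(y_1)+h\big((|y_2|-1)_+\big),\qquad x_0=(m/\gamma+1,\,0).
$$

The noise is specified in the proof. Its second coordinate is tiny and serves only to steer the test.

## VI. Conclusion

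Choosing between prediction and clipping on the basis of the current samples can bias training by far more than the noise of one gradient. For $N\ge4$ and $\tau\ge CN^3$, the worst-case floor of the printed test is $\Theta(N\tau\sigma^2)$, which is the largest order that any rule can have. Infrequent testing removes it.

The constants in our lower bounds are very large and the networks are designed, so we make no claim about the benchmark runs in [1]. We leave open the order of the floor for $\tau<CN^3$. For the reversed test, the dependence on $N$ and the behavior under i.i.d. noise also remain open.

## Appendix A. Additional Analysis

**Reduction to a linear objective.** In both examples we analyze the run in which the true gradient is always $m$, or $(m,0)$ in the plane. It coincides with the actual run until an iterate leaves the region where $f$ is linear. We will show that leaving is unlikely.

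**Moving frames.** The candidates are computed coordinatewise, and here we consider only the first coordinate. For a speed $v$, put

$$
z^i_t=(x^i_t-x_0)/\eta+vt,\qquad \zeta^i_t=v-g^i_t,\qquad u^i_t=(\tilde Wz_t)_i-z^i_t .
$$

The *pull* $u^i_t$ does not depend on $v$. The candidates become

$$
\begin{aligned}
z_{\rm cli}&=z^i_t+u^i_t+\zeta^i_t,\\
z_{\rm pre}&=\sum_{j\in\mathcal R_i}w_{ij}z^j_t+Y^i_t+\zeta^i_t+e^i_t,
\qquad
Y^i_t=\sum_{k\in\mathcal U_i}w_{ik}\big(z^k_{t-\tau}+\tau\zeta^k_{t-\tau}\big).
\end{aligned}
\tag{3}
$$

The error $e^i_t$ comes from the curvature term and vanishes if $\mathcal U_i$ is empty. By Lemma 1 we may take $\eta$ so small that $|e^i_t|\le1$. The two proposed moves of $x^i_t$, divided by $\eta$, are

$$
a=z_{\rm pre}-z^i_t-v,\qquad b=z_{\rm cli}-z^i_t-v=u^i_t-g^i_t .
$$

**The state.** The *state* at time $t$ consists of all current values $z^i_t$, together with the previous $\tau$ values of each agent that has an unreliable neighbor. Let $Z_t$ be its minimum, $M_t$ its maximum, and $D_t=M_t-Z_t$. If $\zeta\ge1$ throughout, then (3) shows that $Z_t$ is nondecreasing under any gates.

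**The printed test in one dimension.** If $g^i_t>0$, the test clips exactly when $\operatorname{sgn}a<\operatorname{sgn}b$. Two consequences are:

- **(P1)** The new value is at least $z_{\rm pre}$.
- **(P2)** If $b>0$, then either the agent clips, or it predicts and $a>0$.

## Appendix B. Additional Proof

### Proof of Lemma 1

List the $N(\tau+1)$ points in the statement as $X_t$. Then $X_{t+1}=A_tX_t+E_t$ with $A_t$ row stochastic. Each row of $E_t$ has norm at most

$$
\eta(\tau+1)G+\eta\tau G^2\operatorname{diam}X_t .
$$

Let $\alpha$ be the smallest positive entry of $W$ and $\tilde W$, and let $\ell=N+\tau$. Under any gates, each agent gives weight at least $\alpha$ to itself and to each reliable neighbor. Hence a product of $\ell$ consecutive matrices $A_t$ has all entries at least $\alpha^\ell$ in the column of the current value of agent 1. Such a product shrinks diameters by the factor $1-\alpha^\ell$.

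Set $K=2\ell(2\tau+1)G\alpha^{-\ell}$, and suppose the claim holds before time $t$. Since $\eta KG\le1$, the rows of all earlier $E_s$ have norm at most $\eta(2\tau+1)G$. Unrolling from $\operatorname{diam}X_0=0$ gives

$$
\operatorname{diam}X_t\le2\eta(2\tau+1)G\sum_{r\ge0}(1-\alpha^\ell)^{\lfloor r/\ell\rfloor}=K\eta .
$$

The bound on the curvature term follows from (1). ∎

### Proof of Theorem 1

Constants in $O(\cdot)$ may depend on the same quantities as $K'$. Write $x_t=x^1_t$ and consider a block $[t,t+L)$.

For the realized gates, unroll $x_{t+L}$ as an average over backward paths. From $(i,s+1)$, a path makes one of two moves:

- it moves to $(j,s)$ and is charged $g^i_s$;
- it makes a *stale move* to $(k,s-\tau)$ and is charged $g^i_s+\tau g^k_{s-\tau}$.

The path stops on reaching a time at most $t$. The total weight of its charges equals the time it covers, which lies in $[L,L+\tau]$. Samples from times at most $t$ carry weight at most $\tau+1$.

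By Lemma 1, the path ends within $O(\eta)$ of $x_t$ and visits only points within $O(\eta L)$ of $x_t$. The curvature terms total $O(\eta^2L)$. Therefore

$$
x_{t+L}=x_t-\eta L\big(\nabla f(x_t)+\psi\big),\qquad
\psi=\frac{\Xi}{L}+O\Big(\frac1L+\eta L\Big)=\frac\Xi L+O(\sqrt\eta),
$$

where $\Xi=\sum_{t<s<t+L}\sum_i\pi^i_s\xi^i_s$ is the path average of the charged noise.

(a) Split the block into $L/(\tau+1)$ intervals of $\tau+1$ steps. The stale moves of one path land at most once in each interval. Hence

$$
\|\Xi\|\le\sum_s\max_i\|\xi^i_s\|+\tau\sum_{\text{intervals }I}\ \max_{i,\ s\in I}\|\xi^i_s\| .
$$

The largest of $k$ noise norms has second moment at most $k\sigma^2$. By Minkowski's inequality and $\tau\ge2$,

$$
(\mathbb E\|\Xi\|^2)^{1/2}\le L\sigma\sqrt N(1+\sqrt\tau)\le L\sigma\sqrt{3N\tau}.
$$

So $\mathbb E\|\psi\|^2\le3N\tau\sigma^2+O(\sqrt\eta)$.

(b) Now the weights $\pi^i_s$ are determined by the history through step $t$. They lie in $[0,\tau+1]$ and sum to at most $L+\tau$. Orthogonality of the noise gives $\mathbb E\|\Xi\|^2\le\sigma^2(\tau+1)(L+\tau)$, so $\mathbb E\|\psi\|^2=O(\sqrt\eta)$.

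In both cases, smoothness and $\gamma\eta L\le1$ give

$$
f(x_{t+L})\le f(x_t)-\frac{\eta L}2\|\nabla f(x_t)\|^2+\frac{\eta L}2\|\psi\|^2 .
$$

Sum this over the complete blocks. Within a block, every $\|\nabla f(x^i_s)\|^2$ differs from $\|\nabla f(x_t)\|^2$ by $O(\eta L)=O(\sqrt\eta)$. The last, incomplete block adds at most $G^2L/T=O(\sqrt\eta)$ to the average. ∎

### Proof of Theorem 2

We use the instance of Section V-A. Let $J=\tau B$ and $R=\lfloor\tau/(2N)\rfloor$. Since $N/4\le n\le N/2$ and $\tau\ge CN^3$, a large absolute $C$ ensures

$$
m\ge202,\quad \tau\ge128m,\quad B\ge2048N,\quad R-2>4B,\quad n(N+1)e^{-(R-2)/8}\le\tfrac1{250}.
\tag{4}
$$

For a keeper, $g=m$, $a=\delta u-m$ and $b=u-m$. Hence:

- **(K)** If $\delta|u|<m$, a keeper clips exactly when $u\ge m$.

In other words, keepers follow upward pulls and almost ignore downward ones. We first check that the hypothesis of (K) always holds.

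**Lemma 2.** If $\delta$ is small enough in terms of $N$ and $\tau$, then $\delta|u^i_t|<m$ for all $i$ and $t$, for every outcome of the noise.

*Proof.* Use the frame $v=m+3$. Then $\zeta\ge1$, and keepers have $\zeta=3$. In this proof, $O(1)$ and the positive constants $c_1,c_2$ depend on $N$ and $\tau$ but not on $\delta$.

The minimum $Z_t$ is nondecreasing and $M_{t+1}\le M_t+O(1)$. So $D_0=O(1)$ and $D_{t+1}\le D_t+O(1)$. Also $|u^i_t|\le D_t$. Whenever $\delta D_s<m$, (K) gives

$$
z^i_{s+1}\ge(\tilde Wz_s)_i-2m\qquad\text{for every keeper } i.
\tag{5}
$$

Suppose $D:=D_t$ satisfies $200/\delta\le D\le200/\delta+O(1)$. For small $\delta$, (5) holds throughout the next $3\tau+2$ steps. We claim that $D_s<D$ at some time $s$ in this period. Call $z-Z_t$ the *height* of a value $z$.

*Case 1: some scout has height at least $D/2$ at a time $s\in(t,t+\tau+1]$.*

Its own weight exceeds $1/2$ in both candidates, so its height is at least $c_1D$ during $[s,s+2\tau+1]$. Apply (5) to one of its keepers, and then to all keepers. All keepers have height at least $c_2D-O(1)$ during $[s+2,s+2\tau+1]$.

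At each step in $[s+\tau,s+2\tau]$, both candidates of every other scout give weight at least $1/(8N)$ to one of these high values. Clipping uses a keeper, and predicting uses the stale value of the high scout. Thus the minimum of the state at time $s+2\tau+1$ has risen by a fixed fraction of $D$, less $O(1)$. The maximum has risen by $O(1)$. For small $\delta$, the spread has decreased.

*Case 2: every scout has height below $D/2$ during $(t,t+\tau+1]$.*

Let $k_s$ be the positive part of the largest keeper height at time $s$ minus $D/2$. Then $k_{t+1}\le D/2+3$. Both candidates of a keeper give weight at least $\delta/8$ to its scout. Hence $k_{s+1}\le(1-\delta/8)k_s+3$ for $t<s\le t+\tau$. For $\delta\tau\le1$,

$$
k_{t+\tau+1}\le\frac D2-\frac{\delta\tau D}{32}+6\tau<\frac D2 .
$$

So $M_{t+\tau+1}<M_t$, and again the spread has decreased.

By induction over such periods, $D_t\le200/\delta+O(1)$ at all times. For small $\delta$ this gives $\delta D_t\le201<m$. ∎

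From now on use the frame $v=3m$, in which $Z_t$ is again nondecreasing. By Lemma 2 and (K), every keeper satisfies

$$
z^i_{t+1}\ge\max\{z^i_t,\ (\tilde Wz_t)_i\}.
\tag{6}
$$

Indeed, if it clips then $u\ge m$ and it gains $u+2m$. If it predicts then $u<m$ and it gains $\delta u+2m\ge m$.

**Lemma 3.** For every $t\ge0$, conditionally on the past, $Z_{t+4\tau}\ge Z_t+J/8192$ with probability at least $1/200$.

*Proof.* Shift time so that $t=0$, and measure heights from $Z_0$. Starting at time $2\tau+1$, lay out consecutive *rounds* $0,1,\dots,N$ of $R$ steps each. They end by time $3\tau$.

*A good event.* Call a time $s$ *active* for scout $i$ if $|Y^i_{s+1}-Y^i_s|\ge\tau/8$. Consider the sign $\nu$ drawn by the partner of $i$ at step $s+1-\tau$. It enters this difference with a coefficient of magnitude at least $\tau/8$, and it is independent of the remaining terms. So $s$ is active with probability at least $1/2$, given the samples up to step $s-\tau$. Whether it is active is determined by the samples up to step $s+1-\tau$.

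By the Azuma–Hoeffding inequality and (4), the following holds except with probability $1/250$:

1. For every scout, more than $B$ of the first $R-2$ times of every round are active.

With probability at least $(1-e^{-1})4^{-3}$, we also have:

2. Some scout draws a rare sample in $[0,\tau)$, and none does in $[\tau,4\tau)$.

Both hold with probability at least $1/200$, and we assume them from now on. In particular, all gradients drawn in $[\tau,4\tau)$ lie in $[m-2,m+2]$.

*Step 1: one keeper stores the jump.* The rare sample has $\zeta\ge B$. It reaches the partner $\tau$ steps later. By (P1), the partner then rises to height at least $J/8$. By (6), from time $2\tau+1$ on, one of its keepers has height at least

$$
H:=J/64 .
$$

*Step 2: scouts catch up with their keepers.* Let $q=H/(64N)$. By (4), $q/8\ge\tau/16\ge8m$. Suppose that all keepers have height at least $\ell\le H/32$ at the start of a round. We claim that every scout has height at least $\ell-q$ at some time in that round.

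Suppose scout $i$ does not. Then $u^i_s\ge q/8$ throughout the round, so $b>0$. By (P2), all increments $d_s=z^i_{s+1}-z^i_s$ are positive. A clipping step has $d_s\ge q/8\ge\tau/16$. A predicting step has

$$
d_s=Y^i_s-\omega z^i_s+r_s,\qquad
\omega=\sum_{k\in\mathcal U_i}w_{ik}\le\tfrac14,\qquad
r_s=\delta u^i_s+\zeta^i_s+e^i_s,
$$

and $|r_s|\le4m$ by Lemma 2. If steps $s$ and $s+1$ both predict, subtracting their equations gives

$$
|Y^i_{s+1}-Y^i_s|\le d_s+d_{s+1}+8m .
$$

So $d_s+d_{s+1}\ge\tau/16$ at every active time among the first $R-2$, whichever steps are taken. By item 1, the scout rises by more than $B\tau/32>H$ within the round. Its height stays in $[0,\ell-q)$, so this is a contradiction.

*Step 3: the keepers rise.* Take any keeper other than the one from Step 1. When its scout has height at least $\ell-q$, (6) lifts it to height at least

$$
\ell-\frac q8+\frac{H-\ell}{8N}\ \ge\ \ell+\frac H{32N}.
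$$

Keepers never descend in this frame. By induction, all keepers have height at least $rH/(32N)$ at the start of round $r$. In round $N$ they all have height at least $H/32$. By Step 2, each scout reaches height at least $H/32-q\ge H/64$ during that round.

*Step 4: the scouts stay up.* From then until time $4\tau$, a scout of height below $H/64$ has $u\ge H/512>m+2$. By (P2), it rises. Any other scout keeps at least half of its height in one step. So all scouts have height at least $H/128$ during $[3\tau,4\tau]$. Hence $Z_{4\tau}\ge Z_0+H/128=Z_0+J/8192$. ∎

We now finish the proof of Theorem 2. Cut time into windows of $4\tau$ steps. By Lemma 3 and the monotonicity of $Z_t$, we can couple the run with i.i.d. Bernoulli$(1/200)$ variables $I_j$ so that, for $t$ in window $k\ge0$,

$$
\frac{x^i_t-x_0}{\eta}=z^i_t-3mt\ \ge\ \frac J{8192}\sum_{j<k}I_j-12m\tau(k+1)-3m\tau .
$$

The right side is a random walk whose law does not depend on $\eta$. Its drift is

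$$
J\Big(\frac1{200\cdot8192}-12\cdot10^{-8}\Big)>0 .
$$

Almost surely it grows linearly and has a finite infimum. That infimum exceeds $-1/\eta$ with probability tending to 1 as $\eta\to0$.

On this event no iterate leaves the linear region. So $f'(x^i_t)=m$ at all times, and $f(x^i_t)$ grows linearly. In the original units, $m^2=10^{-16}n\tau\sigma^2/2\ge10^{-16}N\tau\sigma^2/8$. ∎

### Proof of Theorem 3

We use the instance of Section V-B, with $J=\tau B$ and $p=1/\tau$. Constants in $O(\cdot)$ are absolute. We choose $\vartheta$ small first, and then $\tau_0$ large.

At an end, let $g_1$ be the first coordinate of the current sample. Call the predicting move a *descent* if $ag_1<0$ and an *ascent* if $ag_1>0$. Classify the clipping move in the same way using $b$. Call a move *available* unless it is an ascent while the other is a descent.

We first describe a process for the first coordinate that always selects an available move. Lemma 5 then shows that the reversed test can be made to follow it.

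**The process.** The noise of the middle is uniform on $[-1,1]$. Each end clips whenever clipping is available, apart from two steps per cycle named below. A cycle starts from a state with $D_t\le\vartheta^2J$ in the frame $v=m$. This holds at time 0. Counting time from the start of the cycle, the noise of each end is

$$
\xi_s=
\begin{cases}
\vartheta B(\chi_s-p), & 0\le s<\lfloor\tau/2\rfloor,\\
-B(\chi_s-p), & \lfloor\tau/2\rfloor\le s<\tau,\\
0, & s\ge\tau,
\end{cases}
$$

with independent Bernoulli$(p)$ variables $\chi_s$.

The cycle *succeeds* if each end draws exactly one $\chi_s=1$ in each of the first two ranges. This has probability at least $10^{-4}$, and the outcome is known at time $\tau$. In a successful cycle, each end predicts at the two steps when these samples of the other end arrive. The cycle ends at the first time after $2\tau+\lceil1/(10\delta)\rceil$ at which $D_t\le\vartheta^2J$.

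**Lemma 4.** All selected moves are available. With probability tending to 1 as $\eta\to0$, the first coordinate of every agent stays above $m/\gamma$ forever.

*Proof.* Measure heights from the minimum of the state at the start of the cycle.

*Crude bounds.* We have $-B\le\xi\le\vartheta B$ at the ends, and $|\xi|\le1$ at the middle. Apply (3) in the frames $v=m+\vartheta B+1$ and $v=m-B-1$. In the first the minimum cannot fall, and in the second the maximum cannot rise. So up to time $2\tau$, all heights lie between $-O(\vartheta J)$ and $O(J)$.

After time $2\tau$, no noise of the ends remains in transit. The minimum and the maximum of the state then move outward by at most 1 per step.

*A successful cycle.* Up to time $2\tau$, the reliable edges move any agent by a total of $O(\tau\delta J)=O(\vartheta^2J)$. An agent's own noise and the errors $e$ total $O(\tau)$. So the middle has height $O(\vartheta^2J)$ up to time $2\tau$, and so does each end until its first arrival.

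Each stale input $z^k_{s-\tau}+\tau\zeta^k_{s-\tau}$ with $s<2\tau$ also has height $O(\vartheta^2J)$, except at the two arrivals. There it is shifted by $-\vartheta J$ and by $+J$, respectively.

At the first arrival, predicting is a descent, so it is available. It takes the end to height $-\vartheta J/4+O(\vartheta^2J)$. Through the second arrival we then have

$$
b=\vartheta^3B/4+O(\vartheta^4B)>0,\qquad a>b .
$$

Both moves are ascents, so both are available. The end therefore clips until the second arrival, and then predicts. This takes it to height $J/4+O(\vartheta J)$. It is now above the middle, so clipping is a descent and is selected.

Consider the $\lceil1/(10\delta)\rceil$ steps after time $2\tau$. In each, an end falls by at most $\delta(J/4+O(\vartheta J))$, and the middle rises by at most twice that. So both ends stay at least $J/8$ above the middle and keep clipping. The middle gains at least $\delta J/4-1$ per step. Since $1/(10\delta)\ge\tau$, the minimum of the state ends at height at least $J/50$.

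*The end of any cycle.* After time $2\tau$, an end predicts only if $a<0<b$. Hence $z_{s+1}\le\tilde Wz_s+1$ entrywise. The eigenvalues of $\tilde W$ are $1$, $1-\delta$ and $1-3\delta$, so all entries of $\tilde W^r$ are at least $1/6$ for $r\ge2/\delta$.

Start from a state of spread $D$. If all agents stay above its midpoint for the next $\tau+1$ steps, the minimum rises by $D/2$. Otherwise some agent is at or below the midpoint at one of these times. Then, $\lceil2/\delta\rceil+\tau$ steps later, the maximum has fallen by at least $D/12-O(1/\delta)$.

In either case the spread becomes at most $\frac{11}{12}D+O(1/\delta)$ within $O(1/\delta)$ steps. For large $\tau$, $1/\delta$ is negligible compared with $\vartheta^2J$. So the cycle lasts $O(\delta^{-1}\log(1/\vartheta))$ steps.

*The drift.* During one cycle the frame moves by $O(m\delta^{-1}\log(1/\vartheta))=O(\vartheta J)$. So over a cycle, $Z_t-mt$ changes by at least

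$$
\frac J{50}\,\mathbf 1\{\text{success}\}-O(\vartheta J),
$$

and it dips by at most $O(\vartheta J)$ along the way. Successes are independent. For small $\vartheta$ these lower bounds form a random walk with positive drift, whose law does not depend on $\eta$. We conclude as in Theorem 2. ∎

**Lemma 5 (Steering).** Fix a small $\eta$, a horizon $T$ and $\epsilon\in(0,1)$. One can add conditionally centered noise of magnitude at most 1 in the second coordinate so that the following holds with probability at least $1-6T\epsilon$. Up to time $T$, the reversed test reproduces the process above, and all second coordinates stay in $[-1,1]$.

*Proof.* Give the middle independent noise, uniform on $[-\rho,\rho]$, in the second coordinate. At an end, write the two moves in the plane, divided by $\eta$, as $\alpha-g$ (predicting) and $\beta-g$ (clipping). The vectors $\alpha$ and $\beta$ are known before $g$ is drawn.

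If $\alpha=\beta$, as at step 0, the choice is immaterial and we add no noise. Otherwise, the previous noise $\xi$ of the middle enters both vectors as $-\delta\xi$ and does not affect $\alpha-\beta$. This noise has a density, and $g_1$ takes finitely many values, all nonzero. So almost surely $\alpha$ and $\beta$ are linearly independent and $ab\ne0$. Moreover, $|\alpha_1|\le\epsilon\delta$ and $|\beta_1|\le\epsilon\delta$ each have probability at most $\epsilon$.

Suppose the second coordinate of $g$ equals $g_1\alpha_2/\alpha_1$. Then $g$ is parallel to $\alpha$, and the predicting move equals $(a/g_1)g$. Its cosine with $-g$ is $1$ for a descent and $-1$ for an ascent. The cosine of the clipping move lies strictly between these values. So the reversed test predicts if predicting is a descent, and clips if predicting is an ascent. The value $g_1\beta_2/\beta_1$ has the symmetric effect.

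An available move is either a descent, or its rival is an ascent. Hence one of these two values, say $y$, makes the test select it. Given $g_1$, draw the second coordinate as $y$ with probability $1-\epsilon$, and as $-y(1-\epsilon)/\epsilon$ otherwise. This noise is centered.

We stop steering at time $T$, or earlier if the second outcome occurs or if $|\alpha_1|$ or $|\beta_1|$ is at most $\epsilon\delta$. Stopping early has probability at most $6T\epsilon$.

Until we stop, the largest second coordinate among all positions and samples grows by at most a fixed factor per step, and this factor does not depend on $\rho$. Choosing $\rho$ small therefore keeps $|y|\le\epsilon$ and all second coordinates of positions in $[-1,1]$. ∎

To finish, take $\epsilon=1/(24T)$. Choose $\eta_0$ so that the event in Lemma 4 has probability at least $3/4$ for all $\eta\le\eta_0$. Set the noise to zero once steering stops or an iterate leaves the linear region.

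The noise is conditionally centered and independent across agents, has variance at most 2, and is bounded independently of $\eta$ and $T$. So Assumption 3 holds. With probability at least $1/2$, all iterates up to time $T$ lie in the linear region. There, in the original units, $\|\nabla f\|^2=\vartheta^8\tau\sigma^2/2$. ∎
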